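# Dimension-Free Partitioning of Tensor Computations on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributing a dense tensor computation with $d$ loops over processors of different speeds amounts to partitioning the $d$-dimensional cube into zones of prescribed volumes, each zone paying for the data it accesses. Isoperimetric inequalities bound the cost of each zone separately. We study how closely the sum of these bounds can be approached, in the continuous model with unlimited memory. If no loop index occurs in more than a fraction $\sigma<1$ of the data, then for all $d$ and all speeds, some partition into possibly disconnected zones is within a factor $1/(1-\sigma)$ of this sum. When $d$ is unbounded, this constant is optimal for every $\sigma$. For arrays of arbitrary sizes with at most $r$ indices, we obtain the factor $4r+7$. Finally, Beaumont, Eyraud-Dubois and Lambert asked whether their approximation of minimum-surface cube partitioning extends to dimension $d$. For all $d\ge3$, we give an algorithm for that problem with ratio $1+13/\sqrt d$.

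## 1 Introduction

Communication lower bounds in dense linear and multilinear algebra are usually proved one processor at a time. A processor that performs a given amount of work accesses at least as much data as the best tile of that volume. An algorithm has a harder task, since all the tiles must fit together. On a heterogeneous platform, they differ in both size and shape.

For square matrix multiplication, Beaumont, Eyraud-Dubois and Lambert [1] proved that fitting the tiles together costs a factor of at most $5/6^{2/3}\simeq1.51$. They asked whether this extends to higher dimensions, with tensor products in mind. The question can be asked about general tensor computations, or about their geometric problem in dimension $d$. We answer both versions. As in [1], the iteration space is continuous, memory is unlimited, all operations of the loop nest are performed, and the objective is the total amount of data accessed.

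For general computations, let $\sigma$ be the largest fraction of the data in which a single index occurs. Our main result (Theorems 1 and 2) is the following.

> Over all computations with parameter at most $\sigma\in(0,1)$, in all dimensions and for all processor speeds, the supremum of the ratio between the optimal cost and the lower bound is exactly $1/(1-\sigma)$.

Thus no absolute constant works for all computations, but the number of loops is not itself an obstacle. For example, consider a contraction of $a\ge3$ arrays of equal size, output included, in which each index occurs twice. It has ratio at most $a/(a-2)$ on every platform. Zones other than cuboids are essential: for $\sigma=1/2$, our ratio is 2, whereas partitions into cuboids can lose a factor exponential in $d$ (Proposition 1). When one array dominates, $\sigma$ is close to 1. For this case we also prove a bound that depends only on the order of the arrays, or only on their number.

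The geometric problem of [1] charges each zone the half-surface of its covering cuboid. We give an explicit function $\Phi\ge d$ of the volumes such that the optimum for the cube is $\Phi\pm O(\sqrt\Phi)$, uniformly in $d\ge3$ (Theorem 3). The resulting approximation ratio tends to 1 as $d$ grows. This needs a new lower bound, because the worst-case gap to the Loomis–Whitney bound tends to $2/(e\ln2)\simeq1.0615$. We do not improve the worst-case ratio 1.51 for $d=3$.

### Related Works

In dimension 2, a column-based algorithm with ratio $7/4$ was given in [3]. For rectangular zones, the ratio was lowered to $1.25$ in [4] and to $1.203$ in [5]. The ratio $2/\sqrt3$ was obtained in [2] with non-rectangular zones, which go back to Becker and Lastovetsky [6]. The idea of carving small zones out of large ones, used in [1,2,6], is our starting point.

For identical processors, Christ et al. [7] proved lower bounds for general loop nests, and Dinh and Demmel [8] gave optimal tilings for projective nests with arbitrary loop bounds. Beame, Koutris and Suciu [9] treat the analogous problem for joins. These works regard the loop nest as fixed. For matrix multiplication, Al Daas et al. [10] obtained constants that are tight when the optimal processor grid is integral. The closest work on heterogeneous platforms is by Frisk and Koutris [11], who minimize the maximum load of a join. They handle all queries with equal cardinalities and some with unequal ones, and their packing guarantee loses a factor exponential in the number of variables. Our objective is the total cost, and our factors do not depend on the number of loops.

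Several of our tools come from elsewhere. Covering by random translates is due to Rogers [12]. Giving each point to the first translate that contains it is used in [13,14] to build foams. Ellis et al. [15] proved by entropy that near-extremal sets for projection inequalities are close to product sets. Our Lemma 2 is a local statement of this kind, for sets that are only within an arbitrary constant factor of extremal. Its proof uses Han's monotonicity argument [16] and decorrelation by conditioning, as in [17].

### Paper Outline

Section 2 defines the problems. Section 3 shows that the ratio $1/(1-\sigma)$ cannot be improved, and Section 4 gives an algorithm that achieves it. Section 5 treats the problem of [1] in dimension $d$. Section 6 lists open questions.

## 2 General Context

We write $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, $\pi_S$ is the projection on the coordinates in $S$, and $y_S=\pi_Sy$. We denote by $|\cdot|$ the volume in the relevant dimension. A *zone* is a finite union of convex polytopes in $[0,1]^d$. In a *partition*, the zones cover the cube and have disjoint interiors, and we ignore their boundaries. Cuboids are axis-parallel.

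**Definition 1.** *A tensor computation is a nest of $d$ loops, each rescaled to $[0,1]$, in which every array is indexed by a subset of $[d]$. Let $w_S\ge0$ be the total size of the arrays indexed by $S$, and let $W=\sum_Sw_S>0$. The cost of a zone and the parameter of the computation are*
$$f(Z)=\sum_S w_S\,|\pi_SZ|,\qquad \sigma=\max_{i\in[d]}\frac1W\sum_{S\ni i}w_S .$$

*Problem 1 (Tensor-Partition).* Given a tensor computation and positive volumes $v_1,\dots,v_p$ of sum 1, find a partition with $|Z_k|=v_k$ that minimizes $\sum_kf(Z_k)$.

Let $Cu(Z)$ be the smallest cuboid containing $Z$. If its sides are $x_1,\dots,x_d$, let $Hs(Z)=\sum_i\prod_{j\ne i}x_j$.

*Problem 2 (Cube-Partition).* Given $d$ and positive volumes $v_1,\dots,v_p$ of sum 1, find a partition into connected zones with $|Z_k|=v_k$ that minimizes $\sum_kHs(Z_k)$.

For $d=3$, Problem 2 is the problem approximated in [1]. The standard lower bound is $LB=\sum_kL(v_k)$, where
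$$L(v)=\min\Big\{\sum_Sw_S\prod_{i\in S}x_i\ :\ 0<x_i\le1,\ \prod_ix_i=v\Big\}$$
is the cost of the best cuboid of volume $v$. It rests on the following form of the box theorem of Bollobás and Thomason [18].

**Lemma 1.** *Every zone of positive volume satisfies $f(Z)\ge L(|Z|)$.*

*Proof.* Let $Y$ be uniform in $Z$, and let $h$ denote differential entropy. Put $x_i=\exp h(Y_i\mid Y_1,\dots,Y_{i-1})\le1$. Then $\prod_ix_i=|Z|$. Since conditioning reduces entropy, $|\pi_SZ|\ge\exp h(Y_S)\ge\prod_{i\in S}x_i$. □

## 3 Lower Bounds

Let $\mathcal K(d,r)$ be the computation with one array for each $r$-subset of $[d]$, all of the same size, normalized so that $W=1$. Its parameter is $r/d$. By the inequality of arithmetic and geometric means, $L(v)=v^{r/d}$.

**Theorem 1.** *Let $0<\sigma<1$ and $\varepsilon>0$. There is $x\in(0,1)$ such that, for all large $d$, every partition for $\mathcal K(d,\lfloor\sigma d\rfloor)$ into $\lceil x^{-d}\rceil$ zones of equal volume costs at least $\big(\frac1{1-\sigma}-\varepsilon\big)LB$.*

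The proof has three steps. Cheap zones look like product sets in most low-dimensional slices (Lemma 2). Product sets with long sides overlap almost as much as independent sets do (Lemma 3). These overlaps then force the zones to have large projections.

### 3.1 Local Structure of Cheap Zones

In Sections 3.1 and 3.2, $r=\lfloor\sigma d\rfloor$. For a zone $Z$ of volume $x_d^d$ and a set $J$ of $j\ge r$ coordinates, let $F_J(Z)$ be the average of $|\pi_SZ|/x_d^r$ over the $r$-subsets $S$ of $J$. Thus $F_{[d]}(Z)=f(Z)/L(|Z|)$, and this is also the mean of $F_J(Z)$ over all $J$ of size $j$. Lemma 1, applied to $\pi_JZ$ and $\mathcal K(j,r)$, gives
$$|\pi_JZ|\le x_d^{\,j}\,F_J(Z)^{j/r}.\tag{1}$$
For $Y$ uniform in $Z$, let $\rho_J$ be the density of $Y_J$. We write $\rho_J(y)$ for $\rho_J(y_J)$.

**Lemma 2.** *Fix $G$. For a sequence of dimensions $d\to\infty$, let $Z$ be a zone of volume $x_d^d$ with $F_{[d]}(Z)\le G$. Choose $Y$ uniformly in $Z$ and, independently, a uniform pair $(S,i)$ with $|S|=r$ and $i\notin S$. Then*
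$$x_d\,\rho_{S\cup\{i\}}(Y)/\rho_S(Y)\longrightarrow1\quad\text{in probability.}$$

Since the sequence of zones is arbitrary, the convergence is uniform over all zones with $F_{[d]}(Z)\le G$.

*Proof.* Let $i_1,\dots,i_d$ be a uniform ordering of $[d]$, independent of $Y$. Put
$$J_j=\{i_1,\dots,i_j\},\qquad A_j=\ln\big(x_d^{\,j}\rho_{J_j}(Y)\big),\qquad \Delta_j=\mathbb EA_{j+1}-\mathbb EA_j .$$
The number $\Delta_j$ is the average of $\ln x_d-h(Y_{i_{j+1}}\mid Y_{J_j})$ over the orderings. It is nondecreasing in $j$, because conditioning reduces entropy. As $A_0=A_d=0$, we get $\mathbb EA_j\le0$ for all $j$.

Let $j\ge r$. For fixed $J$, we have $\mathbb E[1/\rho_J(Y)]\le|\pi_JZ|$. By (1) and Jensen's inequality,
$$\mathbb E\max(-A_j,0)\le\mathbb E\ln(1+e^{-A_j})\le\mathbb E\ln\big(1+F_{J_j}^{j/r}\big)\le\tfrac dr\,\mathbb E\ln(1+F_{J_j})\le\tfrac dr\ln(1+G).$$
Hence there is $B$, independent of $d$, such that $\mathbb E|A_j|\le B$ for $r\le j\le d$. By monotonicity of the $\Delta_j$,
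$$-B/r\le\Delta_r\le\Delta_{r+l}\le B/(d-r-l).\tag{2}$$

For $1\le l\le d-r$, define
$$\xi_l=\ln\frac{x_d\,\rho_{J_r\cup\{i_{r+l}\}}(Y)}{\rho_{J_r}(Y)},\qquad D_l=A_{r+l}-A_{r+l-1}-\xi_l .$$
The variables $\xi_l$ are exchangeable, and $\mathbb E|\xi_1|=\mathbb E|A_{r+1}-A_r|\le2B$. We must show that $\xi_1\to0$ in probability.

The variable $e^{D_l}$ is the conditional density of $Y_{i_{r+l}}$ given $Y_{J_{r+l-1}}$, divided by its conditional density given $Y_{J_r}$. Therefore $\mathbb Ee^{-D_l}\le1$. For fixed $l$, (2) gives $\mathbb ED_l=\Delta_{r+l-1}-\Delta_r\to0$. Thus the nonnegative variable $e^{-D_l}-1+D_l$ has mean tending to 0, and $D_l\to0$ in probability.

By tightness, every subsequence has a further subsequence along which $(\xi_l)$ converges, in finite-dimensional distributions, to an infinite exchangeable sequence $(\xi_l^*)$. For fixed $n$, the difference between $\xi_1+\dots+\xi_n$ and $A_{r+n}-A_r$ tends to 0 in probability. Fatou's lemma gives
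$$\mathbb E|\xi_1^*+\dots+\xi_n^*|\le2B\qquad\text{for all }n.$$
By de Finetti's theorem, $(\xi^*_l)$ is a mixture of i.i.d. sequences. For integrable i.i.d. variables that are not almost surely zero, the expected absolute value of the $n$-th partial sum tends to infinity. This is clear when the mean is nonzero, and follows from the Marcinkiewicz–Zygmund inequality otherwise. By Fatou's lemma again, such sequences have weight zero in the mixture. So $\xi_1^*=0$ almost surely, which proves the lemma. □

**Lemma 3.** *Consider $N$ product sets in $[0,1]^m$, all of whose factors have measure at most $1-\delta$. They leave uncovered a volume of at least $(1-e^{-m\delta})^N-mN^2\delta^2$.*

*Proof.* Enlarge the factors so that they have measure exactly $1-\delta$. Let $X$ be uniform in $[0,1]^m$. Let $T_i\subseteq[N]$ list the sets whose $i$-th factor does not contain $X_i$. The $T_i$ are independent, and $X$ is uncovered exactly when $\bigcup_iT_i=[N]$. Moreover $\theta_i=\Pr(T_i\ne\emptyset)\le N\delta$.

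Replace $T_i$ by the union of a Poisson$(\theta_i)$ number of independent copies of $T_i$ conditioned on being nonempty. Bernoulli and Poisson variables of mean $\theta$ can be coupled so as to differ with probability at most $\theta^2$ [19]. The replacement therefore changes $\Pr(\bigcup_iT_i=[N])$ by at most $mN^2\delta^2$.

After the replacement, the numbers of times the different nonempty subsets of $[N]$ are drawn are independent Poisson variables. For each $c\in[N]$, the event that some drawn subset contains $c$ is increasing in these variables and has probability $1-e^{-m\delta}$. Increasing events of independent variables are positively correlated [20]. Hence all $N$ events hold with probability at least $(1-e^{-m\delta})^N$. □

### 3.2 Proof of Theorem 1

**Choice of the parameters.** Let $R=1/(1-\sigma)$. Choose $\eta\in(0,1/4)$ such that
$$\frac{1-(4\eta)^{1-\sigma}}{(1+\eta)^\sigma(1-\sigma)}>R-\varepsilon+\eta.\tag{3}$$
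Choose $b\in(0,1)$ with $-\ln(1-b)<(1+\eta)b$, and $N_0$ with $(1-b)^{N_0}\le\eta$. For a large integer $m$, put $\delta=\ln(1/b)/m$ and $x=(1-\delta)(1-m^{-2})$. As $m\to\infty$, we have $x^m\to b$ and $m\delta^2\to0$. Fix $m$ such that $0<x<1-\delta$ and
$$-\ln(1-b)<(1+\eta)x^m,\qquad mN_0^2\delta^2\le\eta.\tag{4}$$
For every $N$, the uncovered volume in Lemma 3 is now at least $(1-b)^N-\eta$. This follows from the lemma if $N\le N_0$, and is trivial otherwise.

Let $v=1/\lceil x^{-d}\rceil=x_d^d$, so that $x_d\to x$. Suppose that for infinitely many $d$ some partition costs at most $(R-\varepsilon)LB$, that is,
$$\sum_kvF_{[d]}(Z_k)\le R-\varepsilon .$$
Call a zone *good* if $F_{[d]}(Z_k)\le R/\eta$. Good zones have total volume at least $1-\eta$.

**Choice of the slices.** Draw uniformly two disjoint sets $M,S\subseteq[d]$ of sizes $m$ and $r$, and put $J=[d]\setminus M$. Call a point $y$ of a good zone *regular* if the densities of this zone satisfy
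$$\rho_{S\cup\{i\}}(y)\ge\rho_S(y)/(1-\delta)>0\qquad\text{for all }i\in M.$$
Since $x<1-\delta$ and $m$ is fixed, Lemma 2 shows that the expected volume of the non-regular points of good zones tends to 0. The expectation of $\sum_kvF_J(Z_k)$ is at most $R-\varepsilon$. For large $d$, we can therefore fix $M$ and $S$ so that these non-regular points have volume at most $\eta$ and
$$\sum_kvF_J(Z_k)\le R-\varepsilon+\eta.\tag{5}$$

Consider a slice $\{y:y_J=z\}$, which is a copy of $[0,1]^m$, and a good zone with $\rho_S(z)>0$. The function $y_i\mapsto\rho_{S\cup\{i\}}(z_S,y_i)$ has integral $\rho_S(z)$. It is therefore at least $\rho_S(z)/(1-\delta)$ on a set of measure at most $1-\delta$. So the regular points of this zone in the slice lie in a product set of the type considered in Lemma 3.

**Counting the overlaps.** Put $\alpha_k=|\pi_JZ_k|/x_d^{d-m}$. Take any family $\mathcal F$ of good zones, of total volume $u$. Let $N(z)$ be the number of its zones that meet the slice $z$. Then
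$$\int N(z)\,dz=x_d^{-m}\sum_{k\in\mathcal F}v\alpha_k .$$
The regular points of the family have volume at least $u-\eta$. By Lemma 3, Jensen's inequality and (4), for large $d$,
$$1-u+2\eta\ \ge\int(1-b)^{N(z)}dz\ \ge\ \exp\Big(-(1+\eta)\sum_{k\in\mathcal F}v\alpha_k\Big).\tag{6}$$

Sort the good zones by increasing $\alpha_k$. Let $\alpha$ be the nondecreasing step function that takes these values on consecutive intervals of length $v$, starting at 0. Define
$$\gamma(u)=0\ \text{ for }u<3\eta,\qquad\gamma(u)=\frac1{(1+\eta)(1-u+3\eta)}\ \text{ for }u\ge3\eta .$$
For large $d$, we have $v\le\eta$. Applying (6) to the first $\lfloor u/v\rfloor$ good zones gives
$$\int_0^u(\alpha-\gamma)\ge0\qquad\text{for all }u\le1-\eta.\tag{7}$$

Let $\theta=r/(d-m)$, which tends to $\sigma$ and is less than 1 for large $d$. By concavity, $\alpha^\theta-\gamma^\theta\ge\theta\alpha^{\theta-1}(\alpha-\gamma)$. The step function $\alpha^{\theta-1}$ is positive and nonincreasing, so it is a nonnegative combination of indicators of intervals $[0,u]$. By (7), $\int_0^{1-\eta}\alpha^\theta\ge\int_0^{1-\eta}\gamma^\theta$. Finally, (1) gives $F_J(Z_k)\ge\alpha_k^\theta$. Thus
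$$\sum_kvF_J(Z_k)\ge\int_{3\eta}^{1-\eta}\gamma^\theta=\frac{1-(4\eta)^{1-\theta}}{(1+\eta)^\theta(1-\theta)}.$$
For large $d$, this contradicts (3) and (5). □

### 3.3 Cuboids Are Not Sufficient

For $\mathcal K(d,d/2)$, Section 4 gives a partition of cost at most $2LB$. No partition into cuboids comes close in the worst case.

**Proposition 1.** *There is $c>0$ such that, for all large even $d$, every partition for $\mathcal K(d,d/2)$ into $\lceil(3/2)^d\rceil$ zones of equal volume satisfies $\sum_kf(Cu(Z_k))\ge\frac12e^{cd}LB$.*

*Proof.* Let $v$ be the common volume. Let $T$ be the set of points with at most $0.23d$ coordinates in $[0.4,0.6]$. Since $|T|\to1$, at least half of the zones satisfy $|Z\cap T|\ge v/2$ for large $d$. Let $Q$ be the covering cuboid of such a zone. It suffices to prove that $f(Q)\ge e^{cd}\sqrt v$.

Let $x_i=e^{\ell_i}$ be the sides of $Q$. Let $\bar\ell$ be the average of the $\ell_i$, and $\Delta$ the average of the $|\ell_i-\bar\ell|$. A uniform $d/2$-subset is obtained by drawing a uniform perfect matching of $[d]$ and then one element of each pair. For a uniform pair, $\mathbb E|\ell_i-\ell_j|\ge\Delta$. By convexity of $\exp$ and of $\ln\cosh$,
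$$f(Q)=\mathbb E\prod_{\{i,j\}}\frac{x_i+x_j}2=\sqrt{|Q|}\ \mathbb E\prod_{\{i,j\}}\cosh\frac{\ell_i-\ell_j}2\ge\sqrt{|Q|}\,\Big(\cosh\frac\Delta2\Big)^{d/2}.$$

Suppose that $f(Q)<e^{cd}\sqrt v$. Then $v\le|Q|\le e^{2cd}v$ and $\cosh(\Delta/2)\le e^{2c}$. For small $c$ and large $d$, $\bar\ell$ is thus close to $\ln(2/3)$ and $\Delta$ is close to 0, so at least $0.99d$ sides have length in $[0.6,0.7]$. Each such side contains $[0.4,0.6]$. A uniform point of $Q$ therefore has on average at least $0.28d$ coordinates in this interval. Hoeffding's inequality gives $|Q\cap T|\le e^{2cd-d/200}v$. For $c<1/400$ and large $d$, this is less than $v/2$, a contradiction. □

## 4 Approximation Algorithm

### 4.1 Presentation and Correctness of CARVE

CARVE serves the processors from the slowest to the fastest. When a fraction $u$ of the cube is still free, the next processor takes an optimal cuboid whose volume is $1/u$ times its share, and keeps the free part of it. Translations are taken modulo 1 in each coordinate, which does not change the cost.

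**Algorithm 1: CARVE**

*Input:* a tensor computation and volumes $v_1\le\dots\le v_p$ of sum 1.

1. Set $U=[0,1]^d$.
2. For $k=1,\dots,p$:
   - let $u_k=v_k+\dots+v_p$ and $n_k=u_k/v_k$;
   - let $Q_k$ be a cuboid of volume $1/n_k$ and cost $L(1/n_k)$;
   - choose a translation $z$ such that $|U\cap(Q_k+z)|=v_k$;
   - set $Z_k=U\cap(Q_k+z)$ and remove $Z_k$ from $U$.

**Lemma 4.** *The required translations exist, and CARVE returns a partition with $|Z_k|=v_k$ and $f(Z_k)\le L(1/n_k)$.*

*Proof.* By induction, $|U|=u_k$ at step $k$. The function $z\mapsto|U\cap(Q_k+z)|$ is continuous on the torus, and its mean is $|U||Q_k|=v_k$. It therefore takes the value $v_k$. The bound on the cost follows from $Z_k\subseteq Q_k+z$. □

Each $Q_k$ solves a geometric program. Given these cuboids and for fixed $d$, CARVE needs a number of arithmetic operations polynomial in $p$. Indeed, $U$ is a union of cells of a grid with $O(p)$ hyperplanes per direction. One fixes the coordinates of $z$ in turn, keeping the conditional mean equal to $v_k$, and each choice solves a piecewise linear equation in one variable. For large $d$, one can instead use independent uniform translations. The bound on $f(Z_k)$ still holds, but the volumes are then correct only in expectation.

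### 4.2 Approximation Ratio

**Theorem 2.** *Consider any instance of Problem 1.*

*(a) If $\sigma<1$, the partition returned by CARVE costs at most $LB/(1-\sigma)$.*

*(b) Suppose that there are $a$ arrays, of arbitrary sizes, each with at most $r\ge1$ indices. Let $\kappa=\min(r,a+1)$. Then some partition costs at most $(4\kappa+7)LB$.*

For $n\ge1$, let $g(n)=nL(1/n)$, so that $LB=\sum_kv_kg(1/v_k)$. The substitution $x_i=e^{-s_i}$ gives
$$\Lambda(s):=\ln g(e^s)=\min\Big\{\ln\sum_Sw_S\exp\Big(\sum_{i\notin S}s_i\Big)\ :\ s_i\ge0,\ \sum_is_i=s\Big\}.\tag{8}$$

**Lemma 5.** *The function $\Lambda$ is convex, and all its slopes are at least $1-\sigma$. In particular, $g$ is nondecreasing and $LB\ge W$.*

*Proof.* The objective in (8) is convex and the constraints are linear, so $\Lambda$ is convex. We have $\Lambda(0)=\ln W$. Jensen's inequality with weights $w_S/W$ gives $\Lambda(s)\ge\ln W+(1-\sigma)s$. By convexity, the slope between $s'$ and $s>s'$ is at least the slope between $0$ and $s$. □

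**Lemma 6.** *Let $0<\tau\le1$. The zones of CARVE for which $g(n_k)\le u_k^\tau g(1/v_k)$ have total cost at most $LB/\tau$.*

*Proof.* By Lemma 4, such a zone costs at most $g(n_k)/n_k\le v_ku_k^{\tau-1}g(1/v_k)$. The sequence $u_k^{\tau-1}$ is nondecreasing and the sequence $g(1/v_k)$ is nonincreasing. Chebyshev's sum inequality with weights $v_k$ gives
$$\sum_{k=1}^pv_ku_k^{\tau-1}g(1/v_k)\le LB\sum_{k=1}^pv_ku_k^{\tau-1}\le LB\int_0^1u^{\tau-1}du=\frac{LB}\tau .\qquad\square$$

*Proof of Theorem 2(a).* Since $n_k=u_k\cdot(1/v_k)$, Lemma 5 shows that every zone satisfies the condition of Lemma 6 with $\tau=1-\sigma$. □

For (b), we stop CARVE early and finish with a grid. The next lemma shows that a cheap grid exists wherever $\Lambda$ has small slope.

**Lemma 7.** *Let $\tau=1/(2\kappa+1)$. Suppose that $\nu=1$, or that $\nu>1$ and the left derivative of $\Lambda$ at $\ln\nu$ is at most $\tau$. Then $g(\nu)\le2W$. Moreover, the cube has a grid of $N$ identical cells, with $2^{-\kappa}\nu\le N\le\nu$, each of cost at most $2W/N$.*

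*Proof.* The case $\nu=1$ is trivial. Otherwise, take a minimizer $(s_i)$ in (8) for $s=\ln\nu$, and call $i$ *active* if $s_i>0$. The objective and the equality constraint depend only on $a+1$ linear forms. Passing to a vertex of the polytope on which these forms keep their values, we may assume that at most $a+1$ indices are active.

Draw $S$ with probability $w_S\exp(\sum_{i\notin S}s_i)/g(\nu)$. The derivative of the objective with respect to $s_i$ is $\Pr(i\notin S)$. An active $s_i$ can be decreased, so the left derivative of $\Lambda$ is at least this probability. Hence $\Pr(i\notin S)\le\tau$ for every active $i$.

Since $|S|\le r$, at most $r/(1-\tau)$ indices are active. When $\kappa=r$, this bound equals $r+\frac12$. So in all cases at most $\kappa$ indices are active. With probability at least $1-\kappa\tau>\frac12$, the set $S$ contains all of them. This probability is also at most $W/g(\nu)$, so $g(\nu)\le2W$.

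Divide direction $i$ into $\lfloor e^{s_i}\rfloor$ equal parts. Rounding loses a factor of at most 2 per active index, which gives the bounds on $N$. The cells have total cost $\sum_Sw_S\prod_{i\notin S}\lfloor e^{s_i}\rfloor\le g(\nu)$. □

*Proof of Theorem 2(b).* Let $\nu$ be the largest number in $[1,1/v_1]$ that satisfies the hypothesis of Lemma 7. It exists because the left derivative of a convex function is left-continuous. The slopes of $\Lambda$ between $\ln\nu$ and $\ln(1/v_1)$ are at least $\tau$. Let $N$ be given by Lemma 7.

Since the volumes are nondecreasing, $n_{k+1}\le n_k-1$. Also $n_p=1$. Run CARVE as long as $n_k>N$. The processors fall into three groups.

- **$n_k>N$ and $n_k\ge\nu$.** Lemma 6 applies, so these zones cost at most $(2\kappa+1)LB$ in total.
- **$N<n_k<\nu$.** Each such zone costs at most $g(n_k)/n_k\le2W/n_k$. The $n_k$ are at least 1 apart, so the total is at most $2W(1+\ln(\nu/N))\le2W(1+\kappa\ln2)$.
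- **$n_k\le N$.** There are at most $N$ such processors. Sweep the cells of the grid one after another, each along direction 1, and cut the free set into consecutive pieces of the required volumes. There are at most $2N$ pairs formed by a piece and a cell that it uses. Since $f$ is monotone and subadditive, the total cost is at most $4W$.

As $W\le LB$, the sum is at most $(2\kappa+2\kappa\ln2+7)LB\le(4\kappa+7)LB$. □

## 5 Cube Partitioning in Dimension $d$

We now consider Problem 2. Take $w_S=1$ if $|S|=d-1$ and $w_S=0$ otherwise. Then $Hs(Z)=f(Cu(Z))\ge f(Z)$, and $LB=d\sum_kv_k^{1-1/d}$ is the Loomis–Whitney bound. CARVE is not suitable here, since its zones may have large covering cuboids.

For an integer $q\ge1$, let
$$\lambda_q=\frac1{\ln(1+1/q)}\in\Big[q,q+\frac12\Big],\qquad\varphi_q(t)=q+\lambda_q\ln\frac tq .$$
The function $E_q(t)=t-\varphi_q(t)$ is strictly convex and vanishes at $q$ and $q+1$. It is therefore negative exactly on $(q,q+1)$. For $t\ge1$, let $\varphi(t)=\varphi_{\lfloor t\rfloor}(t)$, and define
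$$t_k=v_k^{-1/d},\qquad\Phi=d\sum_kv_k\,\varphi(t_k).$$
The maximum of $\varphi_q(t)/t$ is $e^{y-1}/y$, where $y=q/\lambda_q\in[\ln2,1)$. Hence $t\le\varphi(t)\le\frac2{e\ln2}t$, with equality on the right at $t=e/2$. In particular,
$$d\le LB\le\Phi\le\frac2{e\ln2}LB.\tag{9}$$

**Theorem 3.** *Let $d\ge3$. Every partition with volumes $v_1,\dots,v_p$ satisfies $\sum_kHs(Z_k)\ge\Phi-2\sqrt\Phi$. A partition into cuboids with $\sum_kHs(Z_k)\le\Phi+10\sqrt\Phi$ can be computed with $O(p\log p+pd)$ real operations, counting logarithms, exponentials and floors as one operation each. This is a $(1+13/\sqrt d)$-approximation for Problem 2.*

The last claim follows from the first two and (9), since $12\sqrt\Phi\le13\,LB/\sqrt d$.

### 5.1 Lower Bound

A segment can only be divided into an integer number of intervals. The next lemma turns this fact into an inequality for a single interval. We write $\operatorname{av}_A$ for the average over $A$.

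**Lemma 8.** *For each $q$ there is $\psi_q:[0,1]\to[-1,1]$ with $\int_0^1\psi_q\ge0$ such that every interval $I\subseteq[0,1]$ of positive length satisfies*
$$1/|I|\ge\varphi_q(1/|I|)+\operatorname{av}_I\psi_q .$$

*Proof.* For $x\in[0,1]$, let $P(x)$ be the infimum of $yE_q(n/y)+|x-y|$ over integers $n\ge1$ and reals $y>0$. We also allow $n=y=0$, with value $x$. Thus $P(0)\le0$.

We claim that $P(1)\ge0$. With $t=n/y$, the expression at $x=1$ equals $y\,(E_q(t)+|t-n|/n)$. Only the case $q<t<q+1$ needs an argument. The tangents to $E_q$ at $q$ and $q+1$ give
$$-E_q(t)\le\min\Big(\frac{t-q}q,\ \frac{q+1-t}{q+1}\Big).$$
The first term is at most $|t-n|/n$ if $n\le q$, and the second is if $n\ge q+1$. This proves the claim.

As an infimum of 1-Lipschitz functions that is finite at 1, $P$ is finite and 1-Lipschitz. Replacing $(n,y)$ by $(n+1,y+\ell)$ and using the convexity of $E_q$ gives
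$$P(x+\ell)\le P(x)+\ell E_q(1/\ell).$$
The derivative $\psi_q=P'$, defined almost everywhere, has the required properties. □

Let $\Psi_q(y)=\sum_i\psi_q(y_i)$. For a cuboid $Q$ and a set $A\subseteq Q$ of positive volume,
$$|\operatorname{av}_A\Psi_q-\operatorname{av}_Q\Psi_q|\le\sqrt{2d\ln(|Q|/|A|)}.\tag{10}$$
Indeed, let $D$ be the difference of the averages. By Jensen's inequality and Hoeffding's lemma, for every real $s$,
$$\frac{|A|}{|Q|}e^{sD}\le\operatorname{av}_Q\,e^{s(\Psi_q-\operatorname{av}_Q\Psi_q)}\le e^{ds^2/2}.$$
Taking $s=D/d$ gives (10).

**Lemma 9.** *Let $d\ge3$. Let $Z$ have volume $v=t^{-d}$, and let $q=\lfloor t\rfloor$. Then $Hs(Z)\ge v\,(d\varphi(t)+\operatorname{av}_Z\Psi_q-1)$.*

*Proof.* Write $Cu(Z)=\prod_iI_i$ and $|Cu(Z)|=ve^\beta$, where $\beta\ge0$. With $H=\sum_i1/|I_i|$, we have $Hs(Z)=ve^\beta H$. Lemma 8 and (10) give
$$H\ge d\varphi(t)-\lambda_q\beta+\operatorname{av}_Z\Psi_q-\sqrt{2d\beta}.$$
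By the inequality of arithmetic and geometric means, $H\ge dte^{-\beta/d}$. Hence
$$(e^\beta-1)H\ge2dt\sinh(\beta/2)\ge dt\beta .$$
We add the two bounds. Since $\lambda_q\le3t/2$ and $d\ge3$, we have $dt-\lambda_q\ge d/2$. The lemma follows from $d\beta/2-\sqrt{2d\beta}\ge-1$. □

*Proof of the lower bound in Theorem 3.* Let $A_q$ be the union of the zones with $\lfloor t_k\rfloor=q$, and let $V_q=|A_q|$. Sum Lemma 9 over the zones, and apply (10) to each nonempty $A_q$ inside the unit cube. By concavity of the square root,
$$\sum_kHs(Z_k)\ge\Phi-1-\sum_qV_q\sqrt{2d\ln\tfrac1{V_q}}\ge\Phi-1-\Big(2d\sum_qV_q\ln\tfrac1{V_q}\Big)^{1/2}.$$
Gibbs' inequality, applied to the distribution $(2^{-q})_{q\ge1}$, gives
$$\sum_qV_q\ln(1/V_q)\le(\ln2)\sum_qqV_q\le(\ln2)\,\Phi/d .$$
Finally, $1+\sqrt{2\Phi\ln2}\le2\sqrt\Phi$ because $\Phi\ge3$. □

### 5.2 Matching Algorithm

The algorithm groups processors of similar speeds, gives a cuboid to each group, and divides it by the $d$-dimensional form of column-based partitioning [3].

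**Lemma 10.** *Let $Q\subseteq[0,1]^d$ be a cuboid with sides $x_i$ and volume $V$. Any volumes of sum $V$ that are all at least $T^{-d}$ can be realized by a partition of $Q$ into cuboids of total half-surface at most*
$$V\,(d\varphi(T)+1)+\sum_{i:\,x_i<1}V/x_i .$$

*Proof.* If $x_i<1$, put $m_i=\lceil x_iT\rceil$, so that $m_i/x_i\le\varphi(T)+1/x_i$. Let $d'$ be the number of other directions. With $q=\lfloor T\rfloor$ and $\theta=\varphi(T)-q$, we have $T=q^{1-\theta}(q+1)^\theta$. Put $m_i=q+1$ in $\lceil\theta d'\rceil$ of these directions and $m_i=q$ in the rest. These $d'$ integers have product at least $T^{d'}$ and sum at most $d'\varphi(T)+1$.

There are at most $VT^d\le\prod_im_i$ volumes. Split them into at most $m_1$ groups, each with at most $m_2\cdots m_d$ members. Cut $Q$ across direction 1 into slabs whose volumes are those of the groups. Continue in each slab with direction 2, and so on. Almost every line in direction $i$ meets at most $m_i$ of the final cuboids. Their total half-surface is therefore at most $\sum_im_iV/x_i$, which gives the bound. □

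*Proof of the upper bound in Theorem 3.* Let $c_k=d\varphi(t_k)$ and $\varepsilon=\Phi^{-1/2}$. Put processor $k$ in class $j\ge0$ if
$$(1+\varepsilon)^j\le1+c_k/\Phi<(1+\varepsilon)^{j+1}.$$
Since $\sum_kv_kc_k=\Phi$, Markov's inequality shows that the classes of index at least $j$ have total volume $U_j\le\min(1,2(1+\varepsilon)^{-j})$.

Treat the nonempty classes by increasing $j$. Cut a cuboid with the volume of class $j$ off the remaining cuboid, across its longest side. This cut has area at most $U_j^{1-1/d}\le U_j^{2/3}$. Comparing the sum with an integral, and using $1/\ln(1+\varepsilon)\le1/\varepsilon+1/2$, the total area $C$ of the cuts satisfies
$$C\le1+\frac{\ln2+3/2}{\ln(1+\varepsilon)}\le2.1+2.2\sqrt\Phi .$$

Apply Lemma 10 to each class, with $T$ the largest $t_k$ in the class. Every member satisfies $d\varphi(T)\le c_k+\varepsilon(\Phi+c_k)$. The terms $V(d\varphi(T)+1)$ thus add up to at most $\Phi+2\sqrt\Phi+1$. Each term $V/x_i$ with $x_i<1$ is the area of a face that lies on the cuts. A cut has two sides, so these terms add up to at most $2C$. The total is at most
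$$\Phi+6.4\sqrt\Phi+5.2\le\Phi+10\sqrt\Phi .$$
Forming the classes takes $O(p\log p)$ operations, and all the cuts take $O(pd)$. □

For identical processors, $\Phi$ is a lower bound even when zones pay only for the data they access.

**Proposition 2.** *With the weights of this section, every partition into $p$ zones of equal volume satisfies $\sum_kf(Z_k)\ge d\varphi(p^{1/d})$.*

*Proof.* Let $X$ be uniform in the cube, and let $K$ be the index of its zone. Let $N_i$ be the number of zones that meet the line through $X$ in direction $i$, so that $\sum_kf(Z_k)=\sum_i\mathbb EN_i$. Since the coordinates of $X$ are independent, the chain rule for mutual information gives
$$\ln p=\sum_iI(K;X_i\mid X_1,\dots,X_{i-1})\le\sum_iI(K;X_i\mid X_{[d]\setminus\{i\}})\le\sum_i\mathbb E\ln N_i .$$
Let $q=\lfloor p^{1/d}\rfloor$. Since $N_i$ is an integer, $N_i\ge\varphi_q(N_i)$. Summing over $i$ gives $\sum_i\mathbb EN_i\ge dq+\lambda_q\ln(p/q^d)=d\varphi(p^{1/d})$. □

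Take $p=\lceil(e/2)^d\rceil$. Together with Theorem 3 and (9), this shows that the worst ratio between the optimum and the Loomis–Whitney bound tends to $2/(e\ln2)$ as $d\to\infty$, for both costs $Hs$ and $f$.

## 6 Conclusion

For tensor computations with parameter at most $\sigma<1$, the worst-case price of fitting the tiles together is exactly $1/(1-\sigma)$. Identical processors already approach this value, so heterogeneity does not increase it. For the cube partitioning problem of [1], the optimum has an explicit asymptotic value and can be approximated with a ratio that tends to 1 with the dimension.

Several questions remain. Theorem 1 uses exponentially many arrays and processors, and it would be useful to know the gap for moderate $d$. We do not know whether the linear dependence on $\kappa$ in Theorem 2(b) is necessary. It is also open whether the guarantee of CARVE can be obtained with exact volumes in time polynomial in $d$, $p$ and the number of arrays.
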